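\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\LN}{\mathrm{LN}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A Short Proof of the Deep State-Space Model Output Error Bound using a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Sakamoto and Sato that bounds the output error between two deep state-space models (Deep SSMs) by a weighted sum of the $h^2$ errors of their linear quadratic-output (LQO) blocks, and we give a shorter proof with the same constants.
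We first write each block as a single matrix, depending affinely on the input, applied to the vector of past inputs.
Next, we factor a difference of squares, which puts the error of a block exactly in the two-term form known for linear layers.
The Cauchy--Schwarz inequality bounds both terms.
In particular, the proof needs no convolution expansion, no Young's inequality, and no estimate for Kronecker products of signals.
The same identity also shows that the weights in the bound can be replaced by weights that are no larger and stay bounded as the sequence length grows.
\end{abstract}

\section{Introduction}\label{sec:intro}
Deep state-space models (Deep SSMs), such as S5~\cite{smith2023}, process long sequences by alternating linear dynamical systems with static nonlinear maps.
A trained model can be compressed by lowering the state dimension of each of these systems, through model order reduction (MOR) or state pruning~\cite{gwak2024,padhy2026}.
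To certify the compressed model, one has to relate the errors made in the individual layers to the error in the final output.

For a single linear quadratic-output (LQO) system, such a relation is well known.
\cite{benner2022} introduced an $\mathcal{H}^2$ norm for systems with a quadratic output and showed that it controls the peak output error, and \cite[Sec.~2.2.2]{reiter2024} treated several outputs with both linear and quadratic terms.
These results compare two systems driven by the same input.
In a deep model, however, the original and reduced blocks receive different inputs from the second layer on.

Sakamoto and Sato~\cite[Thm.~1]{sakamoto2025} obtained a bound for the whole Deep SSM, and their compression method rests on this theorem.
Their proof, the only one known to us, expands both outputs in single and double convolution sums, splits the difference into four terms, estimates each by Young's inequality, and recombines the estimates into a recurrence over the layers.

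For a linear layer, the corresponding step is the identity
\begin{equation}\label{eq:linear}
  Kw-\hat K\hat w=K(w-\hat w)+(K-\hat K)\hat w,
\end{equation}
which underlies standard perturbation bounds for neural networks; see, e.g., \cite[Lemma~2]{neyshabur2018} and~\cite{basu2026}.
In this work, we observe that an LQO layer satisfies an identity of the same form.
The reason is visible for scalars: if $K(v)=c+qv$, then
\begin{equation}\label{eq:scalar}
  K(w)w-K(\hat w)\hat w=K(w+\hat w)(w-\hat w).
\end{equation}
The ingredients are classical.
Equation~\eqref{eq:scalar} is the midpoint property of quadratic polynomials (see~\cite{aczel1985}), writing a nonlinear map as $K(w)w$ is the state-dependent coefficient form of nonlinear control~\cite{cimen2008}, and viewing a Volterra system as a polynomial in its stacked inputs is common in system identification~\cite{franz2006}.
The theorem and its recurrence are due to~\cite{sakamoto2025}; what we supply is a shorter route to that recurrence.

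This paper makes two contributions:
\begin{itemize}
  \item We prove~\cite[Thm.~1]{sakamoto2025}, with unchanged constants, from one identity and the Cauchy--Schwarz inequality.
  The proof starts from the state equations and uses no result of the works cited above.
  \item We read off from the identity a refinement whose layer weights are bounded independently of the sequence length.
\end{itemize}

Sections~\ref{sec:system} and~\ref{sec:problem} recall the definitions, Section~\ref{sec:error} proves the bound and compares the two proofs, and Section~\ref{sec:summary} summarizes.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, so that $\|Xv\|\le\|X\|\|v\|$, and $\|v\|_\infty$ for the largest modulus of an entry of $v$.
For a horizon $L\ge1$, we set $\|u\|_{\ell^2_L}^2:=\sum_{k=0}^{L-1}\|u_k\|^2$ and $\|u\|_{\ell^\infty_L}:=\max_{0\le k<L}\|u_k\|$; for a family with two time indices, the sum runs over both.
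The conjugate, transpose, and conjugate transpose of $X$ are $\overline X$, $X^\top$, and $X^*$.
The Kronecker and entrywise products are $\otimes$ and $\odot$, and $\mathrm{vec}$ is columnwise vectorization.

\section{Discrete-time complex LQO systems}\label{sec:system}
Each block of the model is a system
\begin{equation}\label{eq:lqo}
  \cS:\left\{
  \begin{aligned}
    x_k&=Ax_{k-1}+Bu_k,\qquad x_{-1}=0,\\
    y_k&=Cx_k+M(x_k\otimes\overline{x_k}),
  \end{aligned}\right.
\end{equation}
with $u_k\in\R^m$, $x_k\in\C^n$, $y_k\in\C^m$, and complex matrices of matching sizes.
Row $q$ of $M$ is $\mathrm{vec}(M_q)^\top$ for a Hermitian matrix $M_q\in\C^{n\times n}$.
Hence, entry $q$ of $M(x\otimes\overline z)$ is $z^*M_qx$, and
\begin{equation}\label{eq:sym}
  \re M(x\otimes\overline z)=\re M(z\otimes\overline x),\qquad x,z\in\C^n.
\end{equation}

The Volterra kernels, which we need only to define the norms in the theorem, are
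\begin{equation*}
  h_1[t]:=CA^tB,\qquad
  h_2[t_1,t_2]:=M\bigl(A^{t_1}B\otimes\overline{A^{t_2}B}\bigr).
\end{equation*}
A reduced-order model $\hat\cS$ is a second system of the form~\eqref{eq:lqo}, with the same $m$ and any state dimension.
Its matrices, signals, and kernels carry hats.
The time-limited $h^2$ error is given by
\begin{equation}\label{eq:h2}
  \|\cS-\hat\cS\|_{h^2_L}^2:=\|h_1-\hat h_1\|_{\ell^2_L}^2+\|h_2-\hat h_2\|_{\ell^2_L}^2.
\end{equation}

\section{Problem setting}\label{sec:problem}
\subsection{Deep SSMs with LQO Blocks}
We use the $\xi$-layer architecture of~\cite{sakamoto2025}.
The first layer receives a real sequence $u^{(1)}=s_{\mathrm{in}}$ of length $L$.
In layer $i$, a system $\cS^{(i)}$ of the form~\eqref{eq:lqo} maps $u^{(i)}$ to $y^{(i)}$, and a residual connection and layer normalization (LN) produce
\begin{equation}\label{eq:layer}
  u_k^{(i+1)}=\LN_i\bigl(u_k^{(i)}+\re y_k^{(i)}\bigr).
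\end{equation}
Here, with $P:=I-\frac1m\mathbf{1}\mathbf{1}^\top$, $\varepsilon>0$, and $\gamma_1^{(i)},\gamma_2^{(i)}\in\R^m$,
\begin{equation}\label{eq:LN}
  \LN_i(z):=\gamma_1^{(i)}\odot\frac{Pz}{\sqrt{\|Pz\|^2/m+\varepsilon}}+\gamma_2^{(i)}.
\end{equation}
The model returns $s_{\mathrm{out}}:=u^{(\xi+1)}$.

\subsection{Output Error of the Compressed Model}
The compressed model has $\hat\cS^{(i)}$ in place of $\cS^{(i)}$, the same maps $\LN_i$, and the same input $\hat u^{(1)}=s_{\mathrm{in}}$.
We denote the error after $i$ layers by
\begin{equation*}
  e_i:=\|u^{(i+1)}-\hat u^{(i+1)}\|_{\ell^\infty_L}.
\end{equation*}
Thus $e_0=0$, and the quantity to be bounded is $e_\xi=\|s_{\mathrm{out}}-\hat s_{\mathrm{out}}\|_{\ell^\infty_L}$.

\section{Output Error Analysis for Deep SSMs}\label{sec:error}
Let $\omega:=\max_i\Lip(\LN_i)$ be the largest Euclidean Lipschitz constant of the maps~\eqref{eq:LN}.

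\begin{theorem}[{\cite[Thm.~1]{sakamoto2025}}]\label{thm:main}
For every input sequence $s_{\mathrm{in}}$,
\begin{equation}\label{eq:main}
  e_\xi\le\sum_{i=1}^{\xi}G_i\,\delta_i,\qquad
  G_i:=\omega^{\xi-i+1}\prod_{j=i+1}^{\xi}g_j,
\end{equation}
where
\begin{align*}
  \delta_i&:=\|\cS^{(i)}-\hat\cS^{(i)}\|_{h^2_L}\,
     \|\hat u^{(i)}\|_{\ell^2_L}\sqrt{1+\|\hat u^{(i)}\|_{\ell^2_L}^2},\\
  g_j&:=1+\sqrt L\Bigl\{\|h_1^{(j)}\|_{\ell^2_L}
     +\|h_2^{(j)}\|_{\ell^2_L}\bigl(\|u^{(j)}\|_{\ell^2_L}+\|\hat u^{(j)}\|_{\ell^2_L}\bigr)\Bigr\}.
\end{align*}
\end{theorem}

\begin{proof}
Fix a layer $i$ and a time $0\le k<L$, and omit the superscript $(i)$.
Stack $u_k,u_{k-1},\dots,u_0$, followed by zeros, into $w\in\R^{mL}$, so that $x_k=Rw$ with $R:=[\,B,AB,\dots,A^{L-1}B\,]$.
For $v\in\R^{mL}$, let
\begin{equation}\label{eq:K}
  K(v):=\re\bigl\{CR+M(Rv\otimes\overline R)\bigr\}\in\R^{m\times mL},
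\end{equation}
and define $\hat w$ and $\hat K$ likewise.
Then $\re y_k=K(w)w$ and $\re\hat y_k=\hat K(\hat w)\hat w$.
By~\eqref{eq:sym}, the two cross terms in $K(w+\hat w)(w-\hat w)$ cancel, leaving $K(w)w-K(\hat w)\hat w$.
Hence,
\begin{equation}\label{eq:identity}
  \re(y_k-\hat y_k)=K(w+\hat w)\,(w-\hat w)+(K-\hat K)(\hat w)\,\hat w.
\end{equation}

The matrix in braces in~\eqref{eq:K} equals $H_0+\sum_{\nu=1}^{mL}v_\nu H_\nu$, where $H_0=CR$ and $[\,H_1,\dots,H_{mL}\,]=M(R\otimes\overline R)$.
These two matrices list the columns of the $h_1[t]$ and of the $h_2[t_1,t_2]$, respectively, for $0\le t,t_1,t_2<L$, each once and in the same order for $\cS$ and $\hat\cS$.
The Cauchy--Schwarz inequality $\|\sum_\nu c_\nu X_\nu\|\le\|c\|\,(\sum_\nu\|X_\nu\|^2)^{1/2}$, with $c=v$ and with $c=(1,v)$, thus gives
\begin{equation}\label{eq:gain}
\begin{aligned}
  \|K(v)\|&\le\|h_1\|_{\ell^2_L}+\|h_2\|_{\ell^2_L}\|v\|,\\
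  \|(K-\hat K)(v)\|&\le\|\cS-\hat\cS\|_{h^2_L}\sqrt{1+\|v\|^2}.
\end{aligned}
\end{equation}

Since $\|w\|\le\|u\|_{\ell^2_L}$, $\|\hat w\|\le\|\hat u\|_{\ell^2_L}$, and $\|w-\hat w\|\le\sqrt L\,e_{i-1}$, the two terms in~\eqref{eq:identity} have norms at most $(g_i-1)e_{i-1}$ and $\delta_i$.
The residual connection in~\eqref{eq:layer} adds at most $e_{i-1}$, so
\begin{equation}\label{eq:rec}
  e_i\le\omega\,(g_i\,e_{i-1}+\delta_i).
\end{equation}
Iterating from $e_0=0$ yields $e_\xi\le\sum_i\omega\delta_i\prod_{j>i}(\omega g_j)$, which is~\eqref{eq:main}.
\end{proof}

Table~\ref{tab:comparison} compares this proof with that of~\cite{sakamoto2025}.
Both are elementary, both separate the inherited error from the reduction error, and both end with~\eqref{eq:rec}.
The saving lies in the derivation of~\eqref{eq:rec}, which makes up nearly all of the earlier proof.
There, the quadratic output is a convolution in two time variables with the signal $u\otimes\overline u$.
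It is estimated apart from the linear output, and the change of $u\otimes\overline u$ under a change of $u$ needs a further estimate.
In~\eqref{eq:identity}, the factor $w-\hat w$ comes out exactly, so this signal is never formed and the linear and quadratic outputs stay together.
The identity also explains the two constants: $g_i$ comes from the norm of the affine map $K$ at $w+\hat w$, and $\delta_i$ from the norm of $K-\hat K$ at $\hat w$.

\begin{table}[t]
\centering
\caption{Steps leading to the recurrence~\eqref{eq:rec}.}
\label{tab:comparison}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{sakamoto2025} & This proof\\
\midrule
Block output & Single and double convolution & $K(w)w$\\
Error terms & Four & Two\\
Kernel estimates & Young's inequality, four times & The pair~\eqref{eq:gain}\\
$u\otimes\overline u-\hat u\otimes\overline{\hat u}$ & Separate estimate & Does not occur\\
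Forming the $h^2$ error & Further Cauchy--Schwarz step & Already in~\eqref{eq:gain}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
In~\cite{sakamoto2025}, the matrix $A$ is diagonal and Schur stable, and each $M_q$ is Hermitian and positive semidefinite.
Of these properties, we used only Hermitian symmetry, and even that is no restriction.
Indeed, with $Q_q:=R^*M_qR$ we have $\|h_2\|_{\ell^2_L}^2=\sum_q\|Q_q\|^2$ and $\|h_2-\hat h_2\|_{\ell^2_L}^2=\sum_q\|Q_q-\hat Q_q\|^2$.
Replacing arbitrary $M_q$ and $\hat M_q$ by their Hermitian parts increases neither sum and leaves $\re y_k$ and $\re\hat y_k$ unchanged.
\end{remark}

The objective function minimized in~\cite{sakamoto2025} comes from the following special case.

\begin{corollary}[{\cite[Cor.~1]{sakamoto2025}}]\label{cor:constant}
Suppose that $\|u^{(j)}\|_{\ell^2_L}\le b$ and $\|\hat u^{(j)}\|_{\ell^2_L}\le b$ for $1\le j\le\xi$.
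Then
\begin{equation*}
  e_\xi\le b\sqrt{1+b^2}\,\sum_{i=1}^{\xi}\tilde G_i\,\|\cS^{(i)}-\hat\cS^{(i)}\|_{h^2_L},
\end{equation*}
where $\tilde G_i$ is obtained from $G_i$ by replacing each $g_j$ with $1+\sqrt L\bigl(\|h_1^{(j)}\|_{\ell^2_L}+2b\|h_2^{(j)}\|_{\ell^2_L}\bigr)$.
\end{corollary}
\begin{proof}
The bound~\eqref{eq:main} is nondecreasing in each signal norm.
\end{proof}

Because~\eqref{eq:identity} is exact, we may also estimate its first term block by block, which removes the factor $\sqrt L$.
For layer $j$ and time $k$, partition $K(w+\hat w)=[\,F^{(j)}_{k,0},\dots,F^{(j)}_{k,L-1}\,]$ into $m\times m$ blocks.

\begin{corollary}\label{cor:horizon}
Theorem~\ref{thm:main} remains true when each $g_j$ is replaced by
\begin{equation*}
  g_j^\circ:=1+\max_{0\le k<L}\sum_{t=0}^{L-1}\|F^{(j)}_{k,t}\|,
\end{equation*}
and $g_j^\circ\le g_j$.
If $A^{(j)}$ is Schur stable, then $a_j:=\sum_{t\ge0}\|(A^{(j)})^tB^{(j)}\|$ is finite and
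\begin{equation}\label{eq:horizon}
  g_j^\circ\le1+a_j\|C^{(j)}\|+a_j^2\,\|M^{(j)}\|\,\|u^{(j)}+\hat u^{(j)}\|_{\ell^\infty_L}.
\end{equation}
\end{corollary}
\begin{proof}
In layer $j$, each of the $L$ blocks of $w-\hat w$ has norm at most $e_{j-1}$.
The first term of~\eqref{eq:identity} therefore has norm at most $(g_j^\circ-1)e_{j-1}$, and~\eqref{eq:rec} holds with $g_j^\circ$.
Next, $\sum_t\|F^{(j)}_{k,t}\|\le\sqrt L\,\|K(w+\hat w)\|\le g_j-1$ by~\eqref{eq:gain}.
Finally, \eqref{eq:K} gives
\begin{equation*}
  \|F^{(j)}_{k,t}\|\le\bigl(\|C\|+\|M\|\,\|R(w+\hat w)\|\bigr)\|A^tB\|.
\end{equation*}
Under stability, $\|A^tB\|$ decays geometrically, and $\|R(w+\hat w)\|\le a_j\|u+\hat u\|_{\ell^\infty_L}$.
Summing over $t$ proves~\eqref{eq:horizon}.
\end{proof}

The next lemma is not used in the proofs above.
We include it to confirm that $\omega$ is finite and to interpret~\eqref{eq:horizon}.
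Its first inequality is the upper bound in~\cite[Lemma~1]{sakamoto2025}.

\begin{lemma}\label{lem:LN}
For every $i$ and every $z\in\R^m$,
\begin{align*}
  \Lip(\LN_i)&\le\|\gamma_1^{(i)}\|_\infty/\sqrt\varepsilon,\\
  \|\LN_i(z)\|&\le\sqrt m\,\|\gamma_1^{(i)}\|_\infty+\|\gamma_2^{(i)}\|.
\end{align*}
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app:proofs}.
\end{proof}

Only the factors $g_j^\circ$ with $j\ge2$ enter the weights, and the inputs of these layers are outputs of LN.
By~\eqref{eq:horizon} and Lemma~\ref{lem:LN}, the refined weights of a model with stable blocks are thus bounded independently of $L$, of $s_{\mathrm{in}}$, and of the reduced systems.
The terms $\delta_i$ still depend on $L$, and we do not claim that either bound is tight.

\section{Summary}\label{sec:summary}
We have given a short, self-contained proof of the output error bound of Sakamoto and Sato for Deep SSMs with LQO blocks.
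Once a block is written as $K(w)w$, a difference of squares reduces its error to the two terms familiar from linear layers, and the constants of the theorem follow from the Cauchy--Schwarz inequality.

We have not examined whether the weights of Corollary~\ref{cor:horizon} lead to a better allocation of reduced orders among the layers; this is a question for numerical study.

\appendices
\section{Proof of Lemma~\ref{lem:LN}}\label{app:proofs}
Let $\rho:=\sqrt{m\varepsilon}$ and $N(z):=Pz/\sqrt{\|Pz\|^2/m+\varepsilon}$.
The point $(Pz,\rho)\in\R^{m+1}$ has norm at least $\rho$.
Its projection onto the closed ball of radius $\rho$ about the origin is therefore $\rho\,(Pz,\rho)/\sqrt{\|Pz\|^2+\rho^2}$, whose first $m$ coordinates form $\sqrt\varepsilon\,N(z)$.
The Euclidean projection onto a nonempty closed convex set is $1$-Lipschitz, and so is the orthogonal projector $P$.
Hence $\Lip(N)\le1/\sqrt\varepsilon$ and $\|N(z)\|\le\rho/\sqrt\varepsilon=\sqrt m$.
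Both claims now follow from $\LN_i(z)=\gamma_1^{(i)}\odot N(z)+\gamma_2^{(i)}$.\hfill$\square$

\end{document}
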